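# THE EXACT PRICE OF PREDICTIVE MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing a classifier from privately held values for correctness requires payments. Recent work found that these payments have order $\min\{V\sqrt n,\,nV^2/T\}$ for Gibbs selection between two constant classifiers on one tied population ($n$ participants, values at most $V$, temperature $T$). We determine the price for every finite library, around every population, over all truthful mechanisms, and with the exact constant. Suppose the chosen model will serve $m$ later users, where $1\ll m\ll n$. Near a population $P$, the minimax sum of payments and lost welfare is $(w(P)+o(1))\sqrt{m/2}$, where $w(P)$ is the value-weighted Gaussian width of the optimal classifiers. One universally truthful mechanism, the Random Panel Auction, attains this value at all populations simultaneously. For every binary class of VC dimension $d$, we also show that the least worst-case payment compatible with excess welfare $\varepsilon\gtrsim V\sqrt{d/n}$ is $\Theta(V^2d/\varepsilon)$, without logarithmic factors. Finally, we extend the Gibbs rate to every finite library and every population whose optimal classifiers benefit different people.

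## 1 INTRODUCTION

Equally good classifiers often serve different people (Breiman, 2001; Marx et al., 2020). A platform can choose among them by asking participants how much a correct prediction is worth. To obtain honest answers it charges for influence over the choice (Sadi et al., 2026), and participants bear this cost even when the choice has no effect on population welfare.

Anonymous (2026) quantified the cost in *The Price of Predictive Multiplicity*. Theorem 4 of that paper considers two constant classifiers, fair labels, equal values and even $n$. It shows that Gibbs selection collects $\Theta(\min\{V\sqrt n,nV^2/T\})$ in expectation, so every consistent temperature schedule has diverging payments. The result concerns one instance and one family of mechanisms. It leaves open whether a better mechanism avoids the cost, and which property of a general library determines it.

We answer both questions. Let $w(P)$ be the Gaussian width of the value-weighted correctness functions of the optimal classifiers. Our main result, Theorem 4, is

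$$\inf_{\text{truthful mechanisms}}\ \sup_{Q\text{ near }P}\ \mathbb E_Q\big[\text{total payment}+m\cdot\text{excess welfare}\big]=\big(w(P)+o(1)\big)\sqrt{m/2}.$$

The width is positive exactly when two optimal classifiers disagree about the correctness of people with positive values.

The lower bound comes from an identity. When values are censored by exponential variables, each expected payment is a derivative of the allocation. Total payment then controls the divergence of a vector field, which cannot be small if the mechanism follows changes in the population. For the upper bound, we run Gibbs selection on a random panel of participants. Payments and lost welfare are both governed by one function of the sampling rate. We choose the law of this rate so that the bound on their sum is an exact differential.

We make three contributions. First, we prove the derivative identity and a guarantee for the new mechanism at every report profile (Section 3). Second, we derive a finite-sample lower bound for all truthful mechanisms, the exact local price, and the optimal tradeoff for every binary VC class (Section 4). Third, we find the payment asymptotics of Gibbs selection on arbitrary populations (Section 5).

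## 2 PROBLEM FORMULATION

We use the model of Anonymous (2026). A participant $z=(x,y,v)$ has public features $x$, a public label $y$ and a private value $v\in[0,V]$. A classifier $h$ gives participant $i$ correctness $a_i(h)=\mathbf 1\{h(x_i)=y_i\}$ and utility $v_ia_i(h)-p_i$, where $p_i$ is the payment. Except where stated, the library $H$ has finite size $K\ge2$ and the label space is arbitrary. For a population $P$, put

$$U_h(z)=v\mathbf 1\{h(x)=y\},\qquad W_P(h)=\mathbb E_PU_h,\qquad \Delta_P(h)=\sup_{h'\in H}W_P(h')-W_P(h).$$

These quantities extend linearly to laws $q$ on $H$. The optimal set is $H^*=\{h:\Delta_P(h)=0\}$. The letter $C$ denotes absolute constants.

**Mechanisms.** A mechanism measurably maps the public data and reports $b\in[0,V]^n$ to payments and a law $q$ on $H$. Every participant and every later user receives a classifier with marginal law $q$. The draws may be shared, blockwise or independent. We call the mechanism *truthful* if expected payments are nonnegative and honest reporting maximizes expected utility for all reports of the others. Let $\alpha_i(t)$ be the probability that $i$ is classified correctly after reporting $t$. By Myerson (1981), $\alpha_i$ is nondecreasing and the expected payment satisfies

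$$\bar p_i\ \ge\ b_i\alpha_i(b_i)-\int_0^{b_i}\alpha_i(t)\,dt. \tag{1}$$

Our lower bounds cover this whole class. Our mechanism is *universally* truthful: honesty is optimal for every realization of its randomness.

**Costs.** Let $R=\sum_ip_i$. For a profile $S$ of $n$ honest participants with empirical distribution $\hat P$, and for $S\sim P^n$, respectively, define

$$\widehat{\mathcal C}_m(S)=\mathbb E[R\mid S]+m\,\Delta_{\hat P}(q),\qquad \mathcal C_m(P)=\mathbb E\big[R+m\,\Delta_P(q)\big]. \tag{2}$$

The second cost adds the participants' payments to the welfare lost by $m$ later users. The first, at $m=n$, is the best possible welfare of the participants minus their actual total utility. We allow any real $m>0$.

**Width.** Let $G_P$ be the centered Gaussian process on $H$ with covariance $\mathbb E_P[U_hU_{h'}]$. Define

$$w(P)=\mathbb E\max_{h\in H^*}G_P(h),\qquad w_\theta(P)=\mathbb E\max_{h\in H}\big[G_P(h)-\theta\Delta_P(h)\big]. \tag{3}$$

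Then $0\le w\le w_\theta\le w_0\le V\sqrt{2\log K}$, and $w_\theta(P)\downarrow w(P)$ as $\theta\to\infty$. We have

$$\mathbb E\max\{G_P(h),G_P(h')\}=\|U_h-U_{h'}\|_{L^2(P)}/\sqrt{2\pi}.$$

Hence $w(P)=0$ exactly when all optimal $U_h$ coincide almost surely. This is the *beneficiary consensus* of Anonymous (2026). The tied instance of that paper has $w(P)=V/\sqrt{2\pi}$.

**Random Panel Auctions.** Fix $L\ge\log K$ with $256L\le m\le n$. By default $L=\log K$. Set

$$\kappa=\frac mn,\quad \eta=\Big(\frac Lm\Big)^{1/4},\quad T=\frac V\eta,\quad \beta=1+e^{\eta},\quad r_0=\kappa\eta,\quad F(r)=\Big(\frac{r}{r+\kappa\beta(1-r)}\Big)^{1/\beta}. \tag{4}$$

The *Random Panel Auction* (RPA) has three steps.

1. Draw $r\in[r_0,1]$ with density $F'(r)/(1-F(r_0))$. Place each participant in the panel $J$ independently with probability $r$.
2. Add $T$ times an independent standard Gumbel variable to each score $s_J(h)=\sum_{i\in J}b_ia_i(h)$, and select the maximizer. Given $J$, its law is the Gibbs law $q_J(h)\propto e^{s_J(h)/T}$.
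3. Charge each correctly classified panel member the infimum of the reports at which that member would be correctly classified. Everyone else pays zero.

**Proposition 1** (Incentives). *RPA is universally truthful, and honest participants always have $0\le p_i\le v_ia_i$.*

*Proof.* Fix $r$, $J$, the Gumbel variables and a tie-breaking order. Reports from outside the panel have no effect. A member's correctness is nondecreasing in that member's report, and the price of correctness is the threshold, which does not depend on the report. □

## 3 PAYMENTS AND GAUSSIAN WIDTH

### 3.1 Payments as derivatives

For $\lambda\ge0$, consider the random discount $\min\{1,E/\lambda\}$, where $E$ is standard exponential and the discount is $1$ when $\lambda=0$. Its mean $\mu=\int_0^1e^{-\lambda t}dt$ decreases smoothly from $1$ to $0$. We index the discount by its mean and write it as $D_\mu$.

**Theorem 1** (Censoring identity). *Let $\alpha:[0,V]\to[0,1]$ be nondecreasing and let $p(b)=b\alpha(b)-\int_0^b\alpha$. For $v\in[0,V]$ and $\mu\in(0,1]$,*

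$$\mathbb E\,p(vD_\mu)=\frac{\mathbb ED_\mu^2}{2}\cdot v\,\frac{d}{d\mu}\mathbb E\,\alpha(vD_\mu). \tag{5}$$

*Moreover, $\mathbb ED_\mu^2\ge\mu^2$ and $\Pr(D_\mu<1)\le2(1-\mu)$.*

No continuity of $\alpha$ is needed. For $\mu$ near one, the discount rarely changes a value and the first factor in (5) is near $1/2$. This factor is the source of the $\sqrt{1/2}$ in the exact price. Appendix A gives the proof.

### 3.2 A guarantee at every profile

**Theorem 2** (Cost of a random panel). *For every profile $S$, with $\theta=\sqrt{m\eta}$, RPA satisfies*

$$\widehat{\mathcal C}_m(S)\le\sqrt{m/2}\,\Big[w_\theta(\hat P)+CV\sqrt L\,(L/m)^{1/8}\Big]. \tag{6}$$

Let $\gamma(r)$ be the amount by which the rescaled log-partition function of a rate-$r$ panel overestimates the best total score. The cost at rate $r$ is at most $-\kappa(F\gamma)'/F'$. Averaging over $r$ leaves only a boundary term, which a Gaussian approximation evaluates. Appendix B gives the details.

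Symmetrization (Appendix B.4) transfers profile bounds to populations. For every mechanism and every countable library,

$$\mathcal C_m(P)\le\mathbb E\,\widehat{\mathcal C}_m(S)+m\sqrt{2\pi/n}\ \mathbb E\,w_0(\hat P). \tag{7}$$

## 4 MINIMAX PAYMENT BOUNDS

Write $B(P,\delta)$ for the set of populations within total variation distance $\delta$ of $P$. A bound for all mechanisms must involve such a neighborhood, because always choosing a fixed $h\in H^*$ is free and optimal at $P$ itself.

### 4.1 A lower bound for every truthful mechanism

**Theorem 3** (Finite-sample lower bound). *Let $H$ be finite, or let $H$ be countable and $P$ finitely supported. Let $k$ be the dimension of the span of $\{U_h\}$ in $L^2(P)$. For all $n\ge1$, $m>0$ and $\delta\in(0,1]$, every truthful mechanism satisfies*

$$\sup_{Q\in B(P,\delta)}\mathcal C_m(Q)\ \ge\ \Big(1-\frac\delta2\Big)w(P)\sqrt{m/2}-\frac{Vk}{2\delta}. \tag{8}$$

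*If $P$ is the empirical distribution of a profile of size $n$, then $\sup_S\widehat{\mathcal C}_m(S)$ is at least the right side of (8) minus $mV\sqrt{\delta k/n}$.*

We leave features and labels unchanged and discount values, with means given by a Gaussian field. A mechanism gains welfare by correlating its choice with the field. By Theorem 1 and Gaussian integration by parts, it pays in proportion to the same correlation. At the right variance the two terms cancel (Appendix C).

**Corollary 1** (Accuracy forces payment). *In the setting of Theorem 3, if a truthful mechanism has $\mathbb E_Q\Delta_Q(q)\le\varepsilon$ throughout $B(P,\delta)$, then*

$$\sup_{Q\in B(P,\delta)}\mathbb E_QR\ \ge\ \frac{(1-\delta/2)^2\,w(P)^2}{8\varepsilon}-\frac{Vk}{2\delta}. \tag{9}$$

For $w(P)>0$, take $m=(1-\delta/2)^2w(P)^2/(8\varepsilon^2)$ in (8). For $w(P)=0$ the claim is trivial. Thus uniform consistency near any population without consensus forces worst-case payments to diverge, whatever the mechanism.

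With two constant classifiers, Gibbs selection guarantees $\varepsilon=O(V/\sqrt n+T/n)$ (Anonymous, 2026, Eq. 13). Once this is below a small constant times $V$, (9) shows that every truthful mechanism with the same guarantee collects $\Omega(\min\{V\sqrt n,nV^2/T\})$ on some population.

### 4.2 The exact local price

**Theorem 4** (Exact price of multiplicity). *Let $H$ be any finite library. As $n\to\infty$, let $m\to\infty$, $m/n\to0$, $\delta_n\to0$ and $\delta_n\sqrt m\to\infty$. For every population $P$,*

$$\inf_{\text{truthful mechanisms}}\ \sup_{Q\in B(P,\delta_n)}\mathcal C_m(Q)=\big(w(P)+o(1)\big)\sqrt{m/2}. \tag{10}$$

*RPA attains the right side for every $P$.*

The infimum includes mechanisms that know $P$ and are truthful only in expectation. RPA needs neither advantage. The price depends only on the optimal classifiers, so adding duplicates or strictly suboptimal models does not change it. The proof, in Appendix D.1, combines Theorems 2 and 3.

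### 4.3 Classes of finite VC dimension

Now let labels be binary and let $H$ be a countable class of VC dimension $1\le d<\infty$. Countability serves only to ensure measurability. Let $\bar w$ be the supremum of $w(P)$ over finitely supported populations.

**Theorem 5** (Worst-case price). *We have $V\sqrt{d/(2\pi)}\le\bar w\le CV\sqrt d$. Infima below are over truthful mechanisms.*

*(a) If $m\to\infty$ and $m\le n$, then $\inf\sup_S\widehat{\mathcal C}_m(S)\sim\bar w\sqrt{m/2}$. If also $m=o(n)$, then $\inf\sup_P\mathcal C_m(P)\sim\bar w\sqrt{m/2}$.*

*(b) If $CV\sqrt{d/n}\le\varepsilon\le V/C$, then, with absolute constants,*

$$\inf\Big\{\sup_P\mathbb E_PR\ :\ \sup_P\mathbb E_P\Delta_P(q)\le\varepsilon\Big\}\ \asymp\ \frac{V^2d}{\varepsilon}. \tag{11}$$

*The upper bounds are attained by universally truthful mechanisms, and the bound on expected payment in (b) holds at every profile.*

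The mechanism is RPA on a net of $H$ built from the public features (Appendix D.2). At the statistical limit $\varepsilon\asymp V\sqrt{d/n}$, the necessary payment is $\Theta(V\sqrt{nd})$. For two constant classifiers, $\bar w=V/\sqrt{2\pi}$. Part (a) with $m=n$ then says that the participants' minimax loss of total utility is $(1+o(1))V\sqrt{n/(4\pi)}$.

## 5 GIBBS SELECTION ON ARBITRARY POPULATIONS

We return to finite libraries and to ordinary Gibbs selection, which uses all $n$ reports, a predetermined temperature $T_n$ and critical payments. For $\tau>0$, define the random law $q^\tau(h)\propto e^{G_P(h)/\tau}$ on $H^*$, and set

$$\Psi(\tau)=\mathbb E\sum_{h\in H^*}q^\tau(h)G_P(h).$$

**Theorem 6** (Gibbs payments without consensus). *Suppose $w(P)>0$ and $T_n=o(n)$. Then*

$$\mathbb E_PR=(1+o(1))\,c_n\sqrt n\,\Psi(T_n/\sqrt n),\qquad\text{where}\quad \frac1{1+e^{V/T_n}}\le c_n\le\frac1{1+e^{-V/T_n}}. \tag{12}$$

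*Moreover, $\Psi(0+)=w(P)$. If $\inf_nT_n>0$, then for large $n$ we have $\mathbb E_PR\asymp\min\{\sqrt n,n/T_n\}$, with constants depending on $H$, $P$, $V$ and $\inf_n T_n$.*

When $T_n\to\infty$, we get $c_n\to1/2$ and (12) is an exact asymptotic formula. For example, $\mathbb E_PR\sim\frac12w(P)\sqrt n$ when $1\ll T_n\ll\sqrt n$.

Theorem 3 of Anonymous (2026) shows that consensus makes Gibbs payments vanish. Theorem 6 supplies the converse for temperatures bounded away from zero. Some restriction is needed, since for odd $n$ the payments on the tied instance vanish as $T\downarrow0$ (Anonymous, 2026, Appendix D.6). The proof is in Appendix E.

## 6 RELATED WORK

The closest work is Anonymous (2026), from which we take the model, the consensus condition and the Gumbel implementation of the exponential mechanism (McSherry & Talwar, 2007; Huang & Kannan, 2012). Sadi et al. (2026) introduced accuracy auctions. Under distributional assumptions, they prove bounded payments for regularized linear classifiers and linear payments for nearest neighbors. Both papers analyze particular learning rules.

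For a public project, Green et al. (1976) showed that pivotal payments can grow like $\sqrt n$, and Rob (1982) studied their asymptotics further. Running a pivotal mechanism on a sample goes back to Green & Laffont (1977). Hartline & Roughgarden (2008) and Fotakis et al. (2016) randomize over scales of competition to approximate residual surplus multiplicatively; see also Ezra (2026). Our results concern additive loss under bounded values and identify its leading constant.

Several of our tools come from other areas. The local minimax formulation follows Hájek (1972). Using integration by parts against a prior to show that accurate algorithms are sensitive to individuals is the idea behind fingerprinting and score attacks in privacy (Dwork et al., 2015; Cai et al., 2023). Theorem 1 is what makes it apply to payments. The law of the sampling rate was suggested by the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990). We also use the Margulis–Russo derivative formula, Lindeberg replacement for a smoothed maximum (Chatterjee, 2006), and a leave-one-out identity of Anonymous (2026), which is related to Aminian et al. (2021).

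## 7 DISCUSSION AND CONCLUSION

Disagreement among optimal classifiers has a cost that no truthful mechanism avoids. Its leading term is their Gaussian width times $\sqrt{m/2}$, and a random panel achieves it without knowing the population.

The lower bounds rely on two features of the model: payments are nonnegative, and everyone faces the same model law. Rebates, or serving each participant with a model trained on the others' reports, fall outside it. The exact population constant is proved for $m=o(n)$, and (11) is sharp only up to absolute constants. We make no claim of computational efficiency for infinite classes.

## A PAYMENT IDENTITIES

### A.1 Proof of Theorem 1

The discount $D=D_\mu$ has density $\lambda e^{-\lambda t}$ on $[0,1)$ and an atom $e^{-\lambda}$ at $1$. Hence

$$\mathbb E\alpha(vD)=e^{-\lambda}\alpha(v)+\int_0^1\lambda e^{-\lambda t}\alpha(vt)\,dt.$$

Differentiating gives

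$$-v\,\partial_\lambda\mathbb E\alpha(vD)=\Big[ve^{-\lambda}\alpha(v)+\int_0^1vt\,\alpha(vt)\,\lambda e^{-\lambda t}dt\Big]-v\int_0^1e^{-\lambda t}\alpha(vt)\,dt.$$

The bracket is $\mathbb E[vD\,\alpha(vD)]$. Since $\Pr(D>t)=e^{-\lambda t}$ for $t<1$, the subtracted term is $\mathbb E\int_0^{vD}\alpha$. The right side is therefore $\mathbb Ep(vD)$. The chain rule with

$$-\frac{d\mu}{d\lambda}=\int_0^1te^{-\lambda t}dt=\tfrac12\mathbb ED^2$$

proves (5). Jensen's inequality gives $\mathbb ED^2\ge\mu^2$. Concavity gives $1-\mu=\int_0^1(1-e^{-\lambda t})dt\ge\frac12(1-e^{-\lambda})$. □

### A.2 The Gibbs response

Let $\Phi(J)=T\log\sum_he^{s_J(h)/T}$ at honest reports. Fix $i$ and $J\setminus\{i\}$. Let $\alpha_i(t)$ be the correctness probability of $i$ when $i$ joins the panel and reports $t$. A nonmember has correctness probability $\alpha_i(0)$. Differentiating the partition function gives

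$$\Phi(J\cup\{i\})-\Phi(J\setminus\{i\})=\int_0^{v_i}\alpha_i=:I_i,\qquad \alpha_i'=\frac{\alpha_i(1-\alpha_i)}T.$$

Define

$$\pi_i^+=v_i\alpha_i(v_i)-I_i=\int_0^{v_i}t\,\alpha_i'(t)\,dt,\qquad \pi_i^-=I_i-v_i\alpha_i(0)=\int_0^{v_i}t\,\alpha_i'(v_i-t)\,dt.$$

Critical pricing gives equality in (1), so $\pi_i^+$ is a member's expected payment. Either $\alpha_i'\equiv0$, or $|(\log\alpha_i')'|=|1-2\alpha_i|/T\le1/T$. In both cases,

$$e^{-V/T}\pi_i^+\le\pi_i^-\le e^{V/T}\pi_i^+. \tag{A.1}$$

## B THE COST OF A RANDOM PANEL

Sections B.1–B.3 prove Theorem 2. Fix the profile and let $s^*=n\max_hW_{\hat P}(h)$.

### B.1 A fixed sampling rate

For a panel of rate $r$, put

$$f(r)=\mathbb E\Phi(J),\qquad \gamma(r)=f(r)/r-s^*,\qquad \Pi^\pm=\sum_i\mathbb E\pi_i^\pm.$$

The expectation of $\Phi(J)$ is multilinear in the $n$ inclusion probabilities, so $f'(r)=\sum_i\mathbb EI_i$. Membership of $i$ is independent of $J\setminus\{i\}$. Consequently:

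- the expected total payment is $\rho=r\Pi^+$;
- the members' expected welfare is $r(f'+\Pi^+)$;
- the nonmembers' expected welfare is $(1-r)(f'-\Pi^-)$.

Since $\Phi(J)\ge\max_hs_J(h)$, the members' expected welfare is at most $f$. Thus

$$\rho\le f-rf'=-r^2\gamma'. \tag{B.1}$$

Let $\ell$ be $s^*$ minus the expected welfare of all participants. By (A.1) and $e^{V/T}=\beta-1$,

$$\ell=s^*-f'-\rho+(1-r)\Pi^-\le-\gamma-r\gamma'-\rho+(\beta-1)\frac{1-r}r\rho.$$

The cost at rate $r$ is $\rho+\kappa\ell$, and

$$\begin{aligned}\rho+\kappa\ell&\le-\kappa\gamma-\kappa r\gamma'+\Big[1-\kappa+\kappa(\beta-1)\frac{1-r}r\Big]\rho\\&\le-\kappa\gamma-r\big[r+\kappa\beta(1-r)\big]\gamma'.\end{aligned} \tag{B.2}$$

The second step uses (B.1). The coefficient of $\rho$ is nonnegative because $\kappa\le1$.

### B.2 Averaging over the rate

From (4), $F(1)=1$ and

$$\frac{F'(r)}{F(r)}=\frac{\kappa}{r[r+\kappa\beta(1-r)]}.$$

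So (B.2) reads $F'\cdot(\rho+\kappa\ell)\le-\kappa(F\gamma)'$. Integrate over $[r_0,1]$ and use $\gamma(1)\ge0$ and $r_0=\kappa\eta$:

$$\widehat{\mathcal C}_m(S)\le\frac{F(r_0)}{1-F(r_0)}\cdot\frac{f(r_0)-r_0s^*}{\eta}. \tag{B.3}$$

We have $\eta\le1/4$, $\beta\ge2$, $\kappa\le 1$ and $1/\beta\ge1/2-\eta/4$. Therefore

$$F(r_0)=\Big(\frac{\eta}{\eta+\beta(1-\kappa\eta)}\Big)^{1/\beta}\le\sqrt{\frac\eta{2-\eta}}\,\Big(\frac2\eta\Big)^{\eta/4}\le\frac12.$$

Since $(2/\eta)^{\eta/4}\le1+C\sqrt\eta$, it follows that

$$\frac{F(r_0)}{1-F(r_0)}\le\sqrt{\eta/2}\,\big(1+C\sqrt\eta\big). \tag{B.4}$$

### B.3 The boundary term

For $\xi\in\mathbb R^n$, let

$$\Lambda(\xi)=T\log\sum_h\exp\Big(\frac1T\sum_i\xi_iv_ia_i(h)\Big).$$

Then $f(r_0)=\mathbb E\Lambda(\xi)$ for independent $\xi_i\sim\mathrm{Ber}(r_0)$. The function $\Lambda$ is convex. Its derivative $\partial_i^3\Lambda$ equals $v_i^3\alpha(1-\alpha)(1-2\alpha)/T^2$ for a probability $\alpha$, so $|\partial_i^3\Lambda|\le V^3/(4T^2)$.

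Replace the $\xi_i$ one at a time by independent Gaussians with the same mean and variance. The centered third absolute moments are at most $r_0$ and $2r_0$, respectively. Note that $nr_0=\theta^2=L/\eta^3$. By Taylor's theorem, the total change in expectation is at most

$$n\cdot\frac16\cdot\frac{V^3}{4T^2}\cdot3r_0\le V\eta^2\theta^2=TL.$$

By convexity, raising each Gaussian variance from $r_0(1-r_0)$ to $r_0$ cannot decrease the expectation. Also, $\Lambda$ exceeds the largest score by at most $TL$. With independent standard Gaussians $g_i$, we obtain

$$\begin{aligned}f(r_0)-r_0s^*&\le\mathbb E\max_h\Big[\sqrt{r_0}\sum_ig_iv_ia_i(h)-nr_0\Delta_{\hat P}(h)\Big]+2TL\\&=\theta\Big[w_\theta(\hat P)+2V\sqrt{L\eta}\Big].\end{aligned}$$

Insert this and (B.4) in (B.3). Because $\theta\sqrt{\eta/2}/\eta=\sqrt{m/2}$ and $w_\theta\le V\sqrt{2L}$, we get (6). □

### B.4 Proof of (7)

Since $\mathbb E\sup_hW_{\hat P}(h)\ge\sup_hW_P(h)$,

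$$\mathbb E\Delta_P(q)\le\mathbb E\Delta_{\hat P}(q)+\mathbb E\sup_h\big[W_{\hat P}(h)-W_P(h)\big].$$

Symmetrization bounds the last term by $\frac2n\mathbb E\sup_h\sum_i\epsilon_iU_h(Z_i)$, where the $\epsilon_i$ are independent fair signs. Write $g_i=\epsilon_i|g_i|$ and apply Jensen's inequality with $\mathbb E|g_i|=\sqrt{2/\pi}$. The bound becomes $\sqrt{2\pi/n}\,\mathbb Ew_0(\hat P)$. □

## C PROOF OF THEOREM 3

The case $k=0$ is trivial, so assume $k\ge1$.

### C.1 A random population

Let $\phi=(\phi_1,\dots,\phi_k)$ be an orthonormal basis of the span of the $U_h$. Almost surely, $U_h=\langle u_h,\phi\rangle$ for all $h$, where $u_h\in\mathbb R^k$ and $\|u_h\|\le V$. For $g\sim N(0,I_k)$, the process $\langle g,u_h\rangle$ has the law of $G_P$.

Let $\chi$ clip a real number to $[-\delta/4,\delta/4]$. Set

$$c=\tfrac12(1-\delta/2)^2,\qquad\sigma=\sqrt{c/m},\qquad\mu_g(z)=1-\frac\delta4+\chi\big(\sigma\langle g,\phi(z)\rangle\big)\in[1-\delta/2,\,1].$$

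Define $Q_g$ by drawing $Z\sim P$ and multiplying its value by a discount of mean $\mu_g(Z)$. By Theorem 1, the value changes with probability at most $\delta$. Hence $Q_g\in B(P,\delta)$.

Draw $g$, run the mechanism on a sample from $Q_g$, and let $\hat h\sim q$.

### C.2 Payments

Condition on the undiscounted observations $Z_1,\dots,Z_n$, which are independent of $g$. Let $A(\mu_1,\dots,\mu_n)$ be the expectation of $u_{\hat h}$ when the reports are $v_iD_i$, with independent discounts of means $\mu_i$.

With respect to Lebesgue measure plus an atom at $1$, the law of $D_\mu$ has a density that is smooth in $\mu\in[1/2,1]$, with bounded derivatives. So $A$ is bounded and continuously differentiable on $[1/2,1]^n$.

Participant $i$ receives a classifier with law $q$. Thus $\langle\phi(Z_i),A\rangle$ is $v_i$ times the probability that $i$ is classified correctly. Apply (1) and Theorem 1 with the other reports fixed, and then average over those reports. For $\mu_i\ge1-\delta/2$ this gives

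$$0\le c\,\langle\phi(Z_i),\partial_iA\rangle\le\mathbb E\bar p_i. \tag{C.1}$$

The field $X(g)=A(\mu_g(Z_1),\dots,\mu_g(Z_n))$ is bounded and Lipschitz. Since $0\le\chi'\le1$, (C.1) implies, for almost every $g$,

$$\operatorname{div}X(g)=\sigma\sum_i\chi'\big(\sigma\langle g,\phi(Z_i)\rangle\big)\langle\phi(Z_i),\partial_iA\rangle\le\frac\sigma c\,\mathbb E[R\mid g,Z_1,\dots,Z_n].$$

Gaussian integration by parts gives $\mathbb E\operatorname{div}X(g)=\mathbb E\langle g,X(g)\rangle$. As $c/\sigma=m\sigma$, we conclude that

$$\mathbb ER\ge m\sigma\,\mathbb E\langle g,u_{\hat h}\rangle. \tag{C.2}$$

This holds given $Z_1,\dots,Z_n$, and hence also unconditionally.

### C.3 Welfare

Put $\zeta=\sigma\langle g,\phi\rangle$. By orthonormality,

$$W_{Q_g}(h)=\mathbb E_P[U_h\mu_g]=(1-\delta/4)W_P(h)+\sigma\langle g,u_h\rangle-\mathbb E_P\big[U_h(\zeta-\chi(\zeta))\big].$$

We have $|\zeta-\chi(\zeta)|=(|\zeta|-\delta/4)_+\le\zeta^2/\delta$ and $\mathbb E_P\zeta^2=\sigma^2\|g\|^2$. Compare $h$ with each $h'\in H^*$, using $W_P(h')\ge W_P(h)$ and $|U_{h'}-U_h|\le V$. This yields

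$$\Delta_{Q_g}(h)\ge\sigma\max_{h'\in H^*}\langle g,u_{h'}\rangle-\sigma\langle g,u_h\rangle-\frac{V\sigma^2\|g\|^2}\delta.$$

Take $h=\hat h$, multiply by $m$, take expectations and add (C.2). The terms that depend on the mechanism cancel:

$$\mathbb E\big[R+m\Delta_{Q_g}(\hat h)\big]\ge m\sigma\,w(P)-\frac{cVk}\delta. \tag{C.3}$$

The left side is the average of $\mathcal C_m(Q_g)$. Since $m\sigma=(1-\delta/2)\sqrt{m/2}$ and $c\le1/2$, this proves (8).

### C.4 Profiles

Now let $Z_1,\dots,Z_n$ be the fixed profile with empirical distribution $P$. Inequality (C.2) was proved for fixed observations, so (C.3) still holds. Let $\hat P$ be the empirical distribution after discounting. Then

$$W_{\hat P}(h)-W_{Q_g}(h)=\langle u_h,N\rangle,\qquad N=\frac1n\sum_i\big(D_i-\mu_g(Z_i)\big)\phi(Z_i).$$

Given $g$, the summands are independent and centered. Moreover, $\operatorname{Var}D_i\le\mathbb E(1-D_i)\le\delta$ and $\sum_i\|\phi(Z_i)\|^2=nk$. So $\mathbb E\|N\|^2\le\delta k/n$.

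Jensen's inequality gives $\mathbb E\max_hW_{\hat P}(h)\ge\mathbb E\max_hW_{Q_g}(h)$. Therefore

$$\mathbb E\Delta_{\hat P}(\hat h)\ge\mathbb E\Delta_{Q_g}(\hat h)-V\sqrt{\delta k/n}.$$

Together with (C.3), this proves the second claim. □

## D MATCHING BOUNDS

### D.1 Proof of Theorem 4

The lower bound follows from (8), since $k\le K$, $\delta_n\to0$ and $1/\delta_n=o(\sqrt m)$.

For the upper bound, take any sequence $Q_n\in B(P,\delta_n)$, and let $\hat Q_n$ be the empirical distribution of $n$ draws from $Q_n$. The finitely many first and second moments of $(U_h)_{h\in H}$ under $\hat Q_n$ converge in probability to those under $P$. For fixed $\theta$, the quantity $w_\theta$ is a bounded continuous function of these moments. The parameter $\theta_n=m^{3/8}L^{1/8}$ in Theorem 2 tends to infinity, so monotonicity in $\theta$ gives

$$\limsup_n\mathbb Ew_{\theta_n}(\hat Q_n)\le\inf_\theta w_\theta(P)=w(P).$$

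By (6) and (7), RPA has

$$\mathcal C_m(Q_n)\le\big(w(P)+o(1)\big)\sqrt{m/2}+O(m/\sqrt n).$$

The last term is $o(\sqrt m)$, and the sequence $Q_n$ was arbitrary. □

### D.2 Proof of Theorem 5

We use three published results. The last two can be found in Vershynin (2018).

- *Packing* (Haussler, 1995). Under any feature distribution, a subset of $H$ whose members pairwise disagree with probability at least $u\in(0,1]$ has size at most $e(d+1)(2e/u)^d$. This is at most $(41/u)^d$.
- *Sudakov–Fernique.* If centered Gaussian vectors satisfy $\mathbb E(G_h-G_{h'})^2\le\mathbb E(G'_h-G'_{h'})^2$ for all $h,h'$, then $\mathbb E\max G\le\mathbb E\max G'$.
- *Dudley.* A centered Gaussian vector satisfies $\mathbb E\max G\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of its index set in the $L^2$ distance.

**The width.** Call a finitely supported population *fair* if its labels are uniform and independent of the features, and all values equal $V$. Every classifier is optimal for a fair population.

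For any finitely supported $P$, let $P^\circ$ be the fair population with the same feature law. Since labels are binary,

$$\mathbb E_P(U_h-U_{h'})^2\le V^2\Pr(h(x)\ne h'(x))=\mathbb E_{P^\circ}(U_h-U_{h'})^2.$$

Sudakov–Fernique gives

$$w(P)\le w_0(P)\le w(P^\circ)\le\bar w. \tag{D.1}$$

So $\bar w$ is also the supremum over fair populations. The packing and Dudley bounds give

$$\bar w\le CV\int_0^1\sqrt{d\log(41/u^2)}\,du\le CV\sqrt d.$$

Let $P_d$ be the fair population that is uniform on a shattered set $\{x_1,\dots,x_d\}$. Its process is $V(2d)^{-1/2}\sum_jg_{j,h(x_j)}$, with independent standard Gaussians $g_{j,y}$. The maximum of two such Gaussians has mean $1/\sqrt\pi$. Hence $w(P_d)=V\sqrt{d/(2\pi)}$. For this population, $k\le2d$.

**The mechanism.** Going through $H$ in a fixed order, greedily select a maximal subset $H'$ whose members pairwise disagree on more than a fraction $d/m$ of the participants. This uses no reports, and

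$$\log|H'|\le L:=d\log(41m/d).$$

There is an absolute $C_0$ such that $m\ge C_0d$ implies $256L\le m$. Run RPA on $H'$. Proposition 1 and Theorem 2 apply because they hold for fixed public data. Restricting to $H'$ lowers the best empirical welfare by at most $Vd/m$. For $C_0d\le m\le n$, (6) and (D.1) therefore give

$$\begin{aligned}\sup_S\widehat{\mathcal C}_m(S)&\le\sqrt{m/2}\,\big[\bar w+CVL^{5/8}m^{-1/8}\big]+Vd\\&\le\bar w\sqrt{m/2}\,\big[1+C(d/m)^{1/9}\big].\end{aligned} \tag{D.2}$$

By (7) and (D.1),

$$\sup_P\mathcal C_m(P)\le\bar w\sqrt{m/2}\,\big[1+C(d/m)^{1/9}+C\sqrt{m/n}\big]. \tag{D.3}$$

**Part (a).** The upper bounds are (D.2) and (D.3). For the population lower bound, apply (8) to a fixed finitely supported $P$. Let $m\to\infty$, then let $\delta\to0$, and take the supremum over $P$.

For profiles, fix a fair population $P^\circ$ with feature law $\nu$. For each $x$ in its support and each label $y$, take $\lfloor n\nu(x)/2\rfloor$ participants $(x,y,V)$. Give the remaining participants value zero. All classifiers tie on this profile, its width tends to $w(P^\circ)$, and $k\le k_0:=2|\operatorname{supp}\nu|$. Since $m\le n$, the second part of Theorem 3 gives

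$$\liminf\frac{\inf\sup_S\widehat{\mathcal C}_m(S)}{\sqrt{m/2}}\ge(1-\delta/2)\,w(P^\circ)-V\sqrt{2\delta k_0}.$$

Let $\delta\to0$ and take the supremum over $P^\circ$.

**Part (b).** Corollary 1 with $P_d$ and $\delta=1$ gives

$$\sup_P\mathbb E_PR\ge\frac{V^2d}{64\pi\varepsilon}-Vd\ge\frac{V^2d}{128\pi\varepsilon}\qquad\text{for }\varepsilon\le\frac V{128\pi}.$$

Conversely, the right sides of (D.2) and (D.3) are at most $C_1V\sqrt{md}$ for an absolute $C_1$. Take $m=C_1^2V^2d/\varepsilon^2$. If the constant in the theorem is large enough, the assumed range of $\varepsilon$ ensures $C_0d\le m\le n$. Both terms of each cost are nonnegative. Hence the expected excess welfare is at most $C_1V\sqrt{d/m}=\varepsilon$, and the expected payment at every profile is at most $C_1^2V^2d/\varepsilon$. □

## E PROOF OF THEOREM 6

### E.1 The limit function

Put $\Gamma(q)=\mathbb E_P\operatorname{Var}_{h\sim q}U_h$ and $\Sigma_{hh'}=\mathbb E_P[U_hU_{h'}]$. Gaussian integration by parts gives

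$$\Psi(\tau)=\frac1\tau\,\mathbb E\Big[\sum_hq^\tau(h)\Sigma_{hh}-\sum_{h,h'}q^\tau(h)q^\tau(h')\Sigma_{hh'}\Big]=\frac{\mathbb E\,\Gamma(q^\tau)}\tau. \tag{E.1}$$

Let $q^\infty$ be uniform on $H^*$. Each $q^\tau$ has full support on $H^*$, and consensus fails. So $\mathbb E\Gamma(q^\tau)$ is positive and continuous on $(0,\infty]$.

The mean score under a Gibbs law at temperature $\tau$ is within $\tau\log K$ of the maximum. Thus $\Psi(0+)=w(P)>0$. It follows that $\Psi(\tau)\asymp\min\{1,1/\tau\}$, and it remains to prove (12).

### E.2 Leaving out one participant

Let $s(h)=\sum_iU_h(Z_i)$. Let $q$ be the Gibbs law of the full sample, and $q'$ the Gibbs law without participant $1$, both at temperature $T_n$. In the notation of Appendix A.2, with everyone in the panel, define

$$B_n=n\,\mathbb E[\pi_1^++\pi_1^-]=n\,\mathbb E\big[v_1(\alpha_1(v_1)-\alpha_1(0))\big]=\mathbb E\,s(q)-n\,\mathbb EW_P(q'). \tag{E.2}$$

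The last step uses exchangeability and the independence of $Z_1$ and $q'$. By (A.1), $c_n:=\mathbb ER/B_n$ lies in the interval stated in (12). We must show that $B_n\sim\sqrt n\,\Psi(\tau_n)$, where $\tau_n=T_n/\sqrt n$.

Two facts are needed. First, Hoeffding's inequality gives $a>0$, depending only on $H$, $P$ and $V$, such that

$$\mathbb Eq'(H\setminus H^*)\le K\big(e^{-an}+e^{-an/T_n}\big)\to0. \tag{E.3}$$

Indeed, except with probability $Ke^{-an}$, every suboptimal score trails a fixed optimal score by at least $an$.

Second, $(s(h)-nW_P(h))/\sqrt n$ is bounded in $L^2$ and converges jointly in law to a centered Gaussian vector $\tilde G$. Let $W^*=\max_hW_P(h)$. On $H^*$, the process $G_P$ has the law of $\tilde G+W^*g_0$, where $g_0$ is an independent standard Gaussian. This common shift changes neither the expected maximum nor $q^\tau$.

### E.3 The two temperature regimes

By passing to subsequences, we may assume $\tau_n\to\tau\in[0,\infty]$.

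**The case $\tau=0$.** Here $n/T_n\ge\sqrt n$ eventually, so (E.3) gives $n\mathbb EW_P(q')=nW^*+o(1)$. Also,

$$0\le\max_hs(h)-s(q)\le T_n\log K=o(\sqrt n).$$

The central limit theorem and uniform integrability give $\mathbb E\max_hs(h)=nW^*+(w(P)+o(1))\sqrt n$. By (E.2), $B_n\sim w(P)\sqrt n\sim\sqrt n\,\Psi(\tau_n)$.

**The case $\tau>0$.** Here $T_n\to\infty$. By Appendix A.2, $\alpha_1'(t)$ is within a factor $e^{V/T_n}$ of $\alpha_1'(0)=\alpha_1(0)(1-\alpha_1(0))/T_n$ on $[0,V]$. Independence of $Z_1$ and $q'$ then gives

$$B_n=(1+o(1))\frac n{T_n}\,\mathbb E\,\Gamma(q').$$

By (E.3) and the central limit theorem, $q'$ converges in law to $q^\tau$, including when $\tau=\infty$. The function $\Gamma$ is bounded and continuous. So $\mathbb E\Gamma(q')$ and $\mathbb E\Gamma(q^{\tau_n})$ have the same positive limit. Equation (E.1) now gives $B_n\sim\sqrt n\,\Psi(\tau_n)$. □
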